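# The Continuity of Metric Projections for Almost All Data

Claude

*Autonomous unpublished manuscript*

Let $x_0$ be the point of least norm satisfying inequalities $\langle l(t),x\rangle\ge a(t)$ in a real Hilbert space. We suppose that $t$ ranges over a compact metric space $T$, that the unit normals $l$ and the function $a$ are continuous, and that some point satisfies all the inequalities strictly. Uniform errors of size $\epsilon$ in $l$ and $a$ move $x_0$ by $O(\sqrt\epsilon)$, and by $O(\epsilon)$ when $T$ is finite. We fix $l$ and ask which exponent is valid for almost all $a$, in the sense of Haar null sets, with constants depending on $a$. For $\frac12<\theta\le1$ we show that $O(\epsilon^\theta)$ holds for almost all $a$ if and only if $T$ is a countable union of closed sets along whose normals fractional Brownian motion of index $1/(2\theta)$ has continuous paths. Thus the Lipschitz estimate holds for almost all $a$ in finite dimensions, while in infinite dimensions every critical exponent between $\frac12$ and $1$ occurs.

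## 1. INTRODUCTION

An approximation problem often carries a continuum of side conditions, as when a function must lie above a measured curve. After a translation, the problem is to find the point $x_0$ of least norm in a set

$$C_0=\{x\in X\mid \langle l(t),x\rangle\ge a(t)\ \text{ for all } t \text{ in } T\},\tag{1.1}$$

where $X$ is a Hilbert space. Daniel [5] asked how far $x_0$ moves when $l$ and $a$ are changed by at most $\epsilon$, uniformly in $t$. He obtained $O(\sqrt\epsilon)$ whenever the set itself moves by $O(\epsilon)$, and $O(\epsilon)$ for finite $T$ under a rank condition. He left the Lipschitz estimate for infinite $T$ open.

An example in the plane shows what can go wrong. Let $T=[-1,1]$, $l(t)=(\sin t,\cos t)$, and $a(t)=2\cos t-1$. The constraints are half-planes supporting the unit disc about $(0,2)$, and $x_0=l(0)$. For small $\epsilon$ the point $l(\sqrt\epsilon)$ is within $\epsilon$ of the disc, so

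$$a_\epsilon(t)=\min\{a(t)+\epsilon,\ \cos(t-\sqrt\epsilon)\}$$

is within $\epsilon$ of $a$. Since $a_\epsilon(\sqrt\epsilon)=1$, the new solution is $l(\sqrt\epsilon)$. It has moved by about $\sqrt\epsilon$.

This example depends on the smoothness of $a$. We shall see that adding an arbitrarily small multiple of a Brownian path, with a Gaussian starting value, restores the Lipschitz estimate with probability one. One is therefore led to ask: *for a given family of normals, is the exponent for almost all data $1$, or $\frac12$, or something else?*

We answer this for compact metric $T$, continuous unit normals, and continuous strictly feasible $a$. Let $\frac12<\theta\le1$, and let $W$ be a centered Gaussian process on $T$ with

$$\mathbf E\,(W(s)-W(t))^2=\|l(s)-l(t)\|^{1/\theta}.$$

Our result, Theorem 6.1, is that *the estimate $O(\epsilon^\theta)$ holds outside a Haar null set of functions $a$ exactly when $T$ is a countable union of closed sets on each of which $W$ has a continuous version.* For $\theta=1$ the process is Lévy's Brownian motion on $X$, restricted to the normals. The notion of a Haar null set allows arbitrary probability laws, so the Gaussian form of the answer is not built into the question. In Example 6.3 we give, for each $b>0$, a space of continuous functions in which, under the constraint $x\ge a$, such an exponent $\theta$ is valid for almost all $a$ precisely when $\theta<b$.

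The closest work since [5] that we know gives conditions for stability at a given problem. Shapiro [17] proves Lipschitz stability of semi-infinite programs under second-order and regularity conditions. For finitely many variables and continuous perturbations of the right-hand side, Lipschitz behavior is studied in [3], and Hölder estimates are characterized in [9, 10]. For almost all continuous data there are qualitative results, such as uniqueness of maximizing measures [14]. We know of no earlier determination of the exponent that is valid almost everywhere.

Our main tool is a two-sided estimate for the probability that a Gaussian process falls off quadratically from its maximum. Its proof is close in spirit to the anti-concentration argument of Block et al. [2]. One of its consequences, Corollary 3.4, also follows from a theorem of Ota [15], and we do not claim it as new. The appearance of finitely supported multipliers recalls Tsirelson's work on Gaussian maximum likelihood [18]. Fractional Brownian motion has been used before to exhibit Haar null sets, for example in [1].

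## 2. MULTIPLIERS AND THE EXCEPTIONAL SET

*Throughout, $X$ is a real Hilbert space, $T$ is a nonempty compact metric space, and $l:T\to X$ is continuous with $\|l(t)\|=1$.* Any continuous nonvanishing $l$ is brought to this form by dividing each inequality by $\|l(t)\|$. *We fix $\frac12<\theta\le1$*, and write

$$\beta=1/\theta\in[1,2),\qquad d(s,t)=\|l(s)-l(t)\|.$$

Let $\mathcal C(T)$ be the space of continuous real functions with the maximum norm. Let $\mathcal S$ be the open set of those $a\in\mathcal C(T)$ for which some point satisfies all the inequalities in Eq. (1.1) strictly. We write $x(a)$, or $x_0$, for the point of least norm in $C_0$.

An *$\epsilon$-perturbation* is a pair of functions $l_\epsilon,a_\epsilon$, not necessarily continuous, with $\|l_\epsilon(t)-l(t)\|\le\epsilon$ and $|a_\epsilon(t)-a(t)|\le\epsilon$ for all $t$. It defines a set $C_\epsilon$, whose point of least norm, if $C_\epsilon\neq\emptyset$, is $x_\epsilon$. We call $a\in\mathcal S$ *$\theta$-stable* if there are positive constants $c$ and $\epsilon_0$ such that

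$$\|x_\epsilon-x_0\|\le c\,\epsilon^\theta\quad\text{for every $\epsilon$-perturbation with }\epsilon\le\epsilon_0.\tag{2.1}$$

The letter $c$ will denote various constants, which may depend on $l$ and $a$ but never on the perturbation.

For a finite signed Borel measure $\nu$ on $T$, let $\|\nu\|$ be its total variation and put $L\nu=\int l\,d\nu$. Let $M_R$ be the set of nonnegative measures of mass at most $R$. It is compact and metrizable in the weak* topology.

**LEMMA 2.2.** *Let $a\in\mathcal S$, and put $\sigma(t)=\langle l(t),x_0\rangle-a(t)\ge0$. There is a finite measure $\mu_0\ge0$, called a multiplier, with $L\mu_0=x_0$ and $\int\sigma\,d\mu_0=0$. There are also constants $\epsilon_0\in(0,1]$, $R_0$ and $c$ such that, for every $\epsilon$-perturbation with $\epsilon\le\epsilon_0$:*

(1) *$C_\epsilon\ne\emptyset$ and $\|x_\epsilon-x_0\|\le c\sqrt\epsilon$.*

(2) *For finite $J\subset T$, let $x_J$ be the point of least norm satisfying the perturbed inequalities indexed by $J$. Then $\|x_J\|\le c$, and $x_J=\int l_\epsilon\,dm$ for some $m\in M_{R_0}$ carried by the indices in $J$ at which equality holds. The net $(x_J)$ converges to $x_\epsilon$.*

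*Proof.* The measures $\mu_0$ and $m$ come from the Lagrange multiplier theorem for strictly feasible convex programs [13, Section 8.3]. Choose $\hat x$ and $\kappa>0$ with $\langle l(t),\hat x\rangle\ge a(t)+2\kappa$ on $T$. For small $\epsilon$, the point $\hat x$ satisfies the perturbed inequalities with margin $\kappa$. Thus $x_0$, $x_\epsilon$ and $x_J$ have norm at most $\|\hat x\|$, and

$$\kappa\, m(T)\le\int(\langle l_\epsilon,\hat x\rangle-a_\epsilon)\,dm=\langle x_J,\hat x-x_J\rangle\le\|\hat x\|^2.$$

If $J\subset J'$, then $\|x_{J'}-x_J\|^2\le\|x_{J'}\|^2-\|x_J\|^2$. Hence the net converges. Its limit lies in $C_\epsilon$ and has norm at most $\|x_\epsilon\|$, so it is $x_\epsilon$.

Statement (1) is the estimate of [5, Theorem 2.2]. Each of $x_0$ and $x_\epsilon$ violates the other's inequalities by at most $c\epsilon$, and a step of length $O(\epsilon)$ toward $\hat x$ removes the violation. So $\|x_\epsilon\|\le\|x_0\|+c\epsilon$, and some $y\in C_0$ is within $c\epsilon$ of $x_\epsilon$. Then $\|y-x_0\|^2\le\|y\|^2-\|x_0\|^2\le c\epsilon$. Q.E.D.

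The dual objective $D(\mu)=\int a\,d\mu-\frac12\|L\mu\|^2$ satisfies

$$D(\mu_0)-D(\mu)=\int\sigma\,d\mu+\tfrac12\|L(\mu-\mu_0)\|^2,\tag{2.3}$$

so $\mu_0$ maximizes $D$ over the nonnegative measures.

Let $O_n$ be the set of $a\in\mathcal S$ which, for some $0<\epsilon<1/n$, have an $\epsilon$-perturbation with $C_\epsilon\ne\emptyset$ and $\|x_\epsilon-x(a)\|>n\epsilon^\theta$. Define $O_n'\subset O_n$ in the same way, allowing only $l_\epsilon=l$ and continuous $a_\epsilon$. Both sets are open. Indeed, $x(a)$ is continuous on $\mathcal S$ by Lemma 2.2, and the same perturbed system serves for nearby $a$ if $\epsilon$ is increased slightly. The data that are not $\theta$-stable form the Borel set $\bigcap_nO_n$.

A Borel set $N\subset\mathcal C(T)$ is *Haar null* [4, 7] if there is a Borel probability measure $\pi$ on $\mathcal C(T)$ such that

$$\pi\{w\mid f+w\in N\}=0\quad\text{for every } f\in\mathcal C(T).$$

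In finite dimensions these are the Lebesgue null sets. "Almost all" will mean all outside a Haar null set.

Finally, let $B$ be fractional Brownian motion on $X$ of index $\beta/2$. This is the centered Gaussian process with $B(0)=0$ and $\mathbf E(B(x)-B(y))^2=\|x-y\|^\beta$; it exists by [16]. Put $W(t)=B(l(t))$. Call a closed set $S\subset T$ a *continuity set* if $W|_S$ has a version with continuous paths. Our criterion will be

$$T\ \text{is a countable union of continuity sets.}\tag{2.4}$$

## 3. GROWTH OF A GAUSSIAN PROCESS AT ITS MAXIMUM

We use two standard facts [11, 12]. First, the maximum norm of a continuous Gaussian process on a compact metric space has finite moments. Second, let $\Delta$ be the supremum of a countable centered Gaussian family with variances at most $r^2$. If $\mathbf E\Delta<\infty$, then

$$\mathbf E\,e^{u(\Delta-\mathbf E\Delta)}\le e^{u^2r^2/2}\quad(u\in\mathbf R),\qquad \operatorname{Var}\Delta\le r^2.\tag{3.1}$$

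For a centered Gaussian process $(Y_p)_{p\in P}$ put $\rho(p,q)^2=\mathbf E(Y_p-Y_q)^2$. Given $g:P\to\mathbf R$ and $u>0$, let $A(u)$ be the event that some $q\in P$ satisfies

$$Y_q+g(q)-Y_p-g(p)\ge\tfrac u2\,\rho(p,q)^2\quad\text{for all }p\in P.\tag{3.2}$$

The lower bound in the next lemma will give the sufficiency of Eq. (2.4), and the upper bound its necessity.

**LEMMA 3.3.** *Let $P$ be finite, let $\rho(p,q)>0$ for $p\ne q$, and let the variances of $Y$ be at most $r^2$. Put $G=\mathbf E\max Y$ and $\operatorname{osc}g=\max g-\min g$. Then*

$$\exp\left(-uG-\tfrac12u^2r^2\right)\le\mathbf P(A(u))\le\exp\left(-uG+u\operatorname{osc}g+\tfrac12u^2r^2\right).$$

*Proof.* Write $k_q(p)=\mathbf E\,Y_pY_q$ and $v_p=k_p(p)$. Let $V_q$ be the set of $y\in\mathbf R^P$ for which $q$ maximizes $p\mapsto y_p+g(p)+\frac u2v_p$. Since $\rho(p,q)^2=v_p+v_q-2k_q(p)$, Eq. (3.2) says exactly that $Y-uk_q\in V_q$. By the formula for translating a Gaussian measure, this event has probability

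$$\mathbf E\left[\mathbf 1_{\{Y\in V_q\}}\exp\left(-uY_q-\tfrac12u^2v_q\right)\right].$$

At most one $q$ can satisfy Eq. (3.2). Also, almost surely $Y\in V_q$ for exactly one index $q=q^*$. Summing over $q$ gives

$$\mathbf P(A(u))=\mathbf E\exp\left(-u\left(Y_{q^*}+\tfrac u2v_{q^*}\right)\right).$$

By the definition of $q^*$,

$$\max Y-\operatorname{osc}g\le Y_{q^*}+\tfrac u2v_{q^*}\le\max Y+\tfrac u2r^2.$$

Jensen's inequality now gives the lower bound, and Eq. (3.1) the upper bound. Q.E.D.

**COROLLARY 3.4** (compare [15, Theorem 1.2]). *Let $P$ be a compact metric space, let $g$ and the paths of $Y$ be continuous, and let $\rho(p,q)>0$ for $p\neq q$. Then almost surely Eq. (3.2) holds for some $u>0$ and some $q\in P$.*

*Proof.* Take increasing finite sets $P_n$ with dense union. Put $G=\mathbf E\max_PY$, and let $r^2$ be the largest variance. Fix $u$. By Lemma 3.3, with probability at least $\exp(-uG-\frac12u^2r^2)$ there are infinitely many $n$ for which some $q_n\in P_n$ satisfies Eq. (3.2) on $P_n$. By continuity, a limit point of these $q_n$ satisfies it on $P$. Now let $u$ tend to zero. Q.E.D.

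## 4. STABILITY UNDER GAUSSIAN ERRORS IN THE DATA

For a centered Gaussian random element $Z$ of $\mathcal C(T)$, put

$$|\nu|_Z^2=\mathbf E\left(\int Z\,d\nu\right)^2 .$$

By dominated convergence, this seminorm is weak* continuous on bounded sets of signed measures. We call $Z$ *rough* if

$$\begin{cases}|\nu|_Z>0\ \text{ for every }\nu\ne0,\ \text{ and}\\[2pt] \text{for each } t \text{ there is } c_t>0 \text{ with } \mathbf E(Z(s)-Z(t))^2\ge c_t\,d(s,t)^\beta \text{ for all } s.\end{cases}\tag{4.1}$$

**LEMMA 4.2.** *If Eq. (2.4) holds, a rough $Z$ exists.*

*Proof.* Let $S$ be a nonempty continuity set. Apply a bounded linear extension operator $\mathcal C(S)\to\mathcal C(T)$ [6] to the continuous version of $W|_S$, and call the result $\widetilde W$. The function $\psi(s)=\|\widetilde W(s)-W(s)\|_{L^2}$ is continuous and vanishes on $S$. Put $Z_S=\widetilde W+\xi\psi$, where $\xi$ is an independent standard normal variable. For $t\in S$ and any $s\in T$,

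$$\mathbf E(Z_S(s)-Z_S(t))^2=\|\widetilde W(s)-W(t)\|_{L^2}^2+\psi(s)^2\ge\tfrac12\,d(s,t)^\beta.$$

Now let $T=\bigcup S_n$ as in Eq. (2.4), and let $(\phi_n)$ be dense in the unit ball of $\mathcal C(T)$. Choose $b_n>0$ with $\sum b_n\mathbf E\|Z_{S_n}\|<\infty$. Then

$$Z=\sum b_nZ_{S_n}+\sum2^{-n}\xi_n\phi_n,$$

with all terms independent and the $\xi_n$ standard normal, is rough. Q.E.D.

The next proposition is deterministic; $Z$ enters only through its norm $|\cdot|_Z$.

**PROPOSITION 4.3.** *Let $Z$ be rough, let $a\in\mathcal S$ have multiplier $\mu_0$, and let $R\ge\max\{R_0,\mu_0(T)\}$. Suppose that, for some $\kappa>0$,*

$$\int\sigma\,d\mu+\tfrac12\|L(\mu-\mu_0)\|^2\ge\kappa\,|\mu-\mu_0|_Z^2\quad\text{for all }\mu\in M_R.\tag{4.4}$$

*Then $\mu_0$ has finite support and $a$ is $\theta$-stable.*

*Proof.* We first study the support $I$ of $\mu_0$, on which $\sigma$ vanishes. Let $V$ be a Borel set with $\lambda=\mu_0(V)>0$, and put $\mu_V=\mu_0|_V/\lambda$. Taking $\mu=\mu_0+\lambda(\delta_s-\mu_V)$ in Eq. (4.4) gives

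$$\sigma(s)/\lambda+\tfrac12\|l(s)-L\mu_V\|^2\ge\kappa\,|\delta_s-\mu_V|_Z^2.\tag{4.5}$$

Let $s\neq t$ be points of $I$, and let $V$ run through balls shrinking to $t$. We obtain $\frac12d(s,t)^2\ge\kappa|\delta_s-\delta_t|_Z^2$. By Eq. (4.1), $d(s,t)>0$ and $d(s,t)^{2-\beta}\ge2\kappa c_t$. Thus every point of the compact set $I$ is isolated in $I$, and $I$ is finite (possibly empty).

Now take $V=\{t\}$ in Eq. (4.5), with $t\in I$. This gives $\sigma(s)\ge\lambda\big(\kappa c_t\,d(s,t)^\beta-\frac12d(s,t)^2\big)$. Since $\beta<2$, there are $\gamma>0$ and disjoint open neighborhoods $U_t$ of the points $t\in I$ such that

$$\sigma(s)\ge\gamma\,d(s,t)^\beta+d(s,t)^2\quad\text{for }s\in U_t.\tag{4.6}$$

Put $F=T\setminus\bigcup U_t$. Let $\Gamma$ be the cone of signed measures that are carried by $I\cup F$ and nonnegative on $F$. On this weak* closed cone the norm $\|\nu\|=\sum_{t\in I}|\nu(\{t\})|+\nu(F)$ is weak* continuous. So its elements of norm one form a weak* compact set, and Eq. (4.1) gives

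$$\|\nu\|\le c\,|\nu|_Z\quad\text{for }\nu\in\Gamma.\tag{4.7}$$

Next take an $\epsilon$-perturbation with $\epsilon\le\epsilon_0$, a finite set $J\supset I$, and $x_J$, $m$ as in Lemma 2.2. It suffices to show that $z=x_J-x_0$ satisfies $\|z\|\le c\epsilon^\theta$, with $c$ independent of $J$. Put

$$e(s)=\langle l(s),x_J\rangle-a(s)=\sigma(s)+\langle l(s),z\rangle.$$

By Lemma 2.2,

$$e\ge-c\epsilon\ \text{ on }J,\qquad e\le c\epsilon\ \text{ on }\operatorname{supp}m,\qquad\|z-L(m-\mu_0)\|\le c\epsilon.\tag{4.8}$$

Consequently

$$c\epsilon\ge\int e\,d(m-\mu_0)=\int\sigma\,dm+\langle L(m-\mu_0),z\rangle\ge\|z\|^2-c\epsilon,$$

so $\|z\|^2\le c\epsilon$. If $t\in I$ and $s\in U_t\cap\operatorname{supp}m$, then Eq. (4.6) yields

$$c\epsilon\ge e(s)=\sigma(s)+e(t)+\langle l(s)-l(t),z\rangle\ge\gamma\,d(s,t)^\beta+e(t)-\tfrac14\|z\|^2.$$

Since $e(t)\ge-c\epsilon$, it follows that

$$d(s,t)\le c\epsilon^\theta\quad\text{and}\quad e(t)\le c\epsilon.\tag{4.9}$$

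Move the mass of $m$ in each $U_t$ to $t$. That is, put

$$\hat m=\sum_{t\in I}m(U_t)\delta_t+m|_F\in M_R,\qquad \nu=\hat m-\mu_0\in\Gamma.$$

By Eqs. (4.8) and (4.9), and because $\epsilon\le\epsilon^\theta$, we have $\|z-L\nu\|\le c\epsilon^\theta$. The measure $\nu$ is carried by $J$, where $e\ge-c\epsilon$. At each point where $\nu$ has positive mass we also have $e\le c\epsilon$, by the same two equations. Therefore

$$c\epsilon\|\nu\|\ge\int e\,d\nu=\int\sigma\,d\hat m+\langle L\nu,z\rangle\ge\int\sigma\,d\hat m+\|L\nu\|^2-c\epsilon^\theta\|\nu\|.$$

Now Eq. (4.4) with $\mu=\hat m$, together with Eq. (4.7), gives $\|\nu\|^2\le c\epsilon^\theta\|\nu\|$. Hence $\|z\|\le\|\nu\|+c\epsilon^\theta\le c\epsilon^\theta$. Q.E.D.

**THEOREM 4.10.** *Let $Z$ be rough, and let $f\in\mathcal C(T)$ be arbitrary. Almost surely on the event $f+Z\in\mathcal S$, the function $f+Z$ is $\theta$-stable and has a finitely supported multiplier.*

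*Proof.* For each positive integer $R$, apply Corollary 3.4 on $P=M_R$ with

$$Y_\mu=\int Z\,d\mu,\qquad g(\mu)=\int f\,d\mu-\tfrac12\iint\langle l(s),l(t)\rangle\,d\mu(s)\,d\mu(t).$$

Both are weak* continuous, and $\rho(\mu,\mu')=|\mu-\mu'|_Z$. The sum $Y+g$ is the dual objective $D$ for $a=f+Z$. Almost surely the conclusion of the corollary holds for all $R$ at once.

If also $a\in\mathcal S$, choose a multiplier $\mu_0$ and an integer $R\ge\max\{R_0,\mu_0(T)\}$. The point $q$ in Eq. (3.2) is the only maximizer of $D$ on $M_R$, so $q=\mu_0$. By Eq. (2.3), Eq. (3.2) is then Eq. (4.4) with $\kappa=u/2$, and Proposition 4.3 applies. Q.E.D.

For instance, let $T$ be an interval and let $l$ be Lipschitz. Brownian motion with an independent standard normal starting value has full support in $\mathcal C(T)$, so every positive multiple of it is rough for $\theta=1$. This proves the assertion made after the example in Section 1.

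## 5. INSTABILITY ON A SET THAT IS NOT HAAR NULL

*In this section we assume that Eq. (2.4) fails.* Given an arbitrary probability measure $\pi$, we must find one $f$ such that $f+w$ is unstable for a set of $w$ of positive measure. We shall build $f$ in stages. At each stage a single constraint determines the solution, while a nearby constraint is very nearly active.

For nonempty $A\subset T$, let $G(A)$ be the supremum of $\mathbf E\max_PW$ over nonempty finite $P\subset A$.

**LEMMA 5.1.** *There is a nonempty set $S_+\subset T$ such that, for each $p\in S_+$,*

$$\inf\{G(S_+\cap V)\mid V \text{ an open neighborhood of } p\}>0 .$$

*Proof.* Let $U$ be the union of all open sets that can be covered by countably many continuity sets. Since $T$ has a countable base, $U$ can be so covered. Hence $S=T\setminus U$ is nonempty. Let $S_+$ consist of those $p\in S$ for which $\inf_VG(S\cap V)>0$. It suffices to show that $S_+$ is dense in $S$, for then $G(S_+\cap V)=G(S\cap V)$ by the $L^2$-continuity of $W$.

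Otherwise there is an open set $V$ meeting $S$ such that $A=S\cap\overline V$ is disjoint from $S_+$. We claim that $A$ is a continuity set. This is a form of a result of Itô and Nisio [8], and the proof is short.

Let $A'$ be countable and dense in $A$. Given $\eta>0$, cover $A$ by finitely many open sets $V_i$ that meet $A$ and satisfy $G(S\cap V_i)<\eta$. Put

$$\Delta_i(r)=\sup\{W(s)-W(t)\mid s,t\in A'\cap V_i,\ \operatorname{dist}(s,t)\le r\},$$

where dist is the metric of $T$. Then $\mathbf E\Delta_i(r)\le2\eta$, and $\operatorname{Var}\Delta_i(r)\to0$ as $r\to0$ by Eq. (3.1). For $r$ below a Lebesgue number of the cover, the modulus of continuity of $W$ on $A'$ is $\max_i\Delta_i(r)$. Its mean is at most $2\eta+o(1)$. As $\eta$ is arbitrary, $W$ is almost surely uniformly continuous on $A'$, and its continuous extension is a version of $W|_A$.

Thus $V\subset U\cup A$ can be covered by countably many continuity sets. So $V\subset U$, which is impossible because $V$ meets $S$. Q.E.D.

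Fix a compact set $K\subset\mathcal C(T)$ with $\|w\|\le\frac12$ for $w\in K$, and a Borel probability measure $\pi$ on $K$. Since $K$ is equicontinuous,

$$\Omega(s,t)=\max_{w\in K}|w(s)-w(t)|+2d(s,t)$$

is a continuous pseudometric on $T$.

Let $\Phi$ be a real function on a finite set $P\subset T$. We call $q\in P$ a *peak* of $\Phi$ if

$$\Phi(q)-\Phi(s)>2d(s,q)^2\quad\text{for all }s\in P\setminus\{q\}.\tag{5.2}$$

We call the peak *$\eta$-flat* if, in addition,

$$\Phi(q)-\Phi(s)<\eta\,d(s,q)^\beta\quad\text{for some }s\in P\text{ with }d(s,q)\le\eta.\tag{5.3}$$

**LEMMA 5.4.** *Let $p\in S_+$ and $0<\eta<1$. Every neighborhood of $p$ contains a finite set $Q\subset S_+$, carrying a real function $k$ with $\max k=0$, such that:*

(1) *$\Omega(s,p)\le\eta$ for $s\in Q$; and*

(2) *$k+w$ has an $\eta$-flat peak on $Q$ for all $w\in K$ outside a set of $\pi$-measure at most $\eta$.*

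*Proof.* Fix $\alpha>0$ smaller than the infimum in Lemma 5.1. Choose $0<u_1<u_2$ with $e^{-u_1\alpha}-e^{-u_2\alpha}>1-\eta$, and put $\tau=2\eta/u_2$.

For an open neighborhood $V$ of $p$, let $r=\sup_{s,t\in V}d(s,t)^{\beta/2}$. Choose a nonempty finite set $Q\subset S_+\cap V$ that is minimal subject to $\mathbf E\max_QW\ge\alpha$. It has at least two points, and minimality makes $l$ one-to-one on $Q$. Deleting a point lowers the expected maximum by at most $r$, so

$$\alpha\le\mathbf E\max_QW\le\alpha+r.$$

Apply Lemma 3.3 on $Q$ to $Y=W-W(p)$ and $g=w/\tau$. As $V$ shrinks to $p$, both $r$ and $\operatorname{osc}g$ tend to zero, uniformly for $w\in K$. Hence $\mathbf P(A(u_i))\to e^{-u_i\alpha}$, uniformly in $w$. Since $\beta<2$, we can fix $V$ so small that (1) holds, that

$$\mathbf P\big(A(u_1)\setminus A(u_2)\big)\ge1-\eta\quad\text{for all }w\in K,$$

and that $\frac12\tau u_1d(s,t)^\beta>2d(s,t)^2$ for distinct $s,t\in Q$. Note that (1) gives $d(s,t)\le\eta$ on $Q$.

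Put $k=\tau(W-\max_QW)$, so that $k+w$ differs from $\tau(Y+g)$ by a constant. On $A(u_1)$ the function $k+w$ has a peak. If $A(u_2)$ fails, this peak is $\eta$-flat, because $\frac12\tau u_2=\eta$. By Fubini's theorem, some realization of $k$ satisfies (2). Q.E.D.

We now turn flat peaks into large displacements of the projection. For a finite set $P\subset T$ and a function $h:P\to\mathbf R$ with $\max h=1$, define

$$f_h(t)=\max_{p\in P}\,[h(p)-\Omega(t,p)].$$

This function is continuous on $T$, and $f_h\ge h$ on $P$.

**LEMMA 5.5.** *Let $0<\eta<1/(2n)$ and $(2\eta)^{-\theta}>2n$. Suppose that $w\in K$, that $h+w$ has an $\eta$-flat peak on $P$, and that $a=f_h+w\in\mathcal S$. Then $a\in O_n'$.*

*Proof.* Put $\Phi=h+w$ on $P$. Suppose that $\|z\|\le2$ and $\langle l(p),z\rangle\ge\Phi(p)$ for all $p\in P$. Then $z\in C_0$, since for all $t\in T$ and $p\in P$,

$$\langle l(t),z\rangle\ge h(p)+w(p)-2d(t,p)\ge h(p)-\Omega(t,p)+w(t).$$

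Take $q$ and $s$ as in Eq. (5.3), and put

$$\delta=d(s,q)\in(0,\tfrac12),\qquad\lambda_0=\Phi(q)\in[\tfrac12,\tfrac32],\qquad\lambda=\lambda_0+2\delta^2\le2.$$

For $p\in P$, Eq. (5.2) and the inequality $\frac12d(p,s)^2\le d(p,q)^2+\delta^2$ give

$$\langle l(p),\lambda_0l(q)\rangle=\lambda_0\left(1-\tfrac12d(p,q)^2\right)\ge\Phi(p),$$

$$\langle l(p),\lambda l(s)\rangle=\lambda\left(1-\tfrac12d(p,s)^2\right)\ge\lambda_0-2d(p,q)^2\ge\Phi(p).$$

So both $\lambda_0l(q)$ and $y=\lambda l(s)$ lie in $C_0$. Since $a(q)\ge\lambda_0$, every point of $C_0$ has norm at least $\lambda_0$. Hence $x(a)=\lambda_0l(q)$.

Let $\epsilon=2\eta\delta^\beta<1/n$, and put

$$a_\epsilon(t)=\min\{a(t)+\epsilon,\ \langle l(t),y\rangle\}.$$

This function is continuous, $a\le a_\epsilon\le a+\epsilon$, and $y\in C_\epsilon$. By Eqs. (5.2) and (5.3),

$$\lambda-a(s)\le\Phi(q)-\Phi(s)+2\delta^2<2(\Phi(q)-\Phi(s))<\epsilon.$$

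Therefore $a_\epsilon(s)=\lambda=\|y\|$, and so $x_\epsilon=y$. Finally,

$$\|y-x(a)\|^2=(\lambda-\lambda_0)^2+\lambda\lambda_0\delta^2\ge\delta^2/4,$$

and $\delta/2=\frac12(2\eta)^{-\theta}\epsilon^\theta>n\epsilon^\theta$. Q.E.D.

**PROPOSITION 5.6.** *If Eq. (2.4) fails, then $\bigcap_nO_n'$ is not Haar null.*

*Proof.* Every Borel probability measure on $\mathcal C(T)$ gives positive mass to a compact set contained in a ball of radius $\frac12$. After restricting, normalizing and translating, we may therefore take $K$ and $\pi$ as above. It suffices to find $f$ with $\pi\{w\mid f+w\in\bigcap O_n'\}\ge\frac12$.

We construct finite sets $P_n\subset S_+$, functions $h_n$ on $P_n$ with maximum $1$, decreasing compact sets $K_n\subset K$, and decreasing closed balls $B_n\subset\mathcal C(T)$. The ball $B_n$ will have center $f_n=f_{h_n}$ and radius $r_n\in(0,2^{-n-2}]$. We require that:

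(a) $\pi(K_n)>\frac12$;

(b) $h_n+w$ has a peak on $P_n$ for each $w\in K_n$;

(c) $B_n+K_n\subset O_n'$ for $n\ge1$.

Begin with $P_0=\{p_0\}\subset S_+$, $h_0=1$, $K_0=K$ and $r_0=\frac14$. For $w\in K$,

$$f_0(t)+w(t)\le\tfrac32-2d(t,p_0)\le\langle l(t),2l(p_0)\rangle-\tfrac12.$$

Hence $B_0+K\subset\mathcal S$.

Suppose stage $n$ is complete. Since $K_n$ is compact and $P_n$ is finite, there is $\kappa>0$ such that, for all $w\in K_n$, the peak of $h_n+w$ satisfies Eq. (5.2) with margin at least $\kappa$. Choose $\eta>0$ small enough for Lemma 5.5 with $n+1$ in place of $n$, and such that

$$11\eta<\kappa,\qquad\eta<r_n,\qquad\eta\,|P_n|<\pi(K_n)-\tfrac12.$$

Apply Lemma 5.4 at each $p\in P_n$, obtaining disjoint sets $Q_p$ and functions $k_p$. Put $P_{n+1}=\bigcup Q_p$, and $h_{n+1}=h_n(p)+k_p$ on $Q_p$. Then $\max h_{n+1}=1$ and $\|f_{n+1}-f_n\|\le\eta$, so $f_{n+1}$ is interior to $B_n$. Choose a compact set $K_{n+1}\subset K_n$ of measure greater than $\frac12$ on which every $k_p+w$ has an $\eta$-flat peak.

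Let $w\in K_{n+1}$, and write $\Phi=h_n+w$ and $\Phi'=h_{n+1}+w$. Let $q$ be the peak of $\Phi$, and let $q'$ be the peak of $k_q+w$ on $Q_q$. If $s'\in Q_s$ with $s\ne q$, then

$$\Phi'(q')\ge\Phi(q)-\eta,\qquad\Phi'(s')\le\Phi(s)+\eta,\qquad d(s',q')\le d(s,q)+\eta.$$

Since $d\le2$ and $\eta<\frac12$, the last inequality gives $2d(s',q')^2\le2d(s,q)^2+9\eta$. Thus

$$\Phi'(q')-\Phi'(s')\ge2d(s',q')^2+\kappa-11\eta>2d(s',q')^2.$$

So $q'$ is an $\eta$-flat peak of $\Phi'$ on all of $P_{n+1}$, which gives (b). By Lemma 5.5 the compact set $f_{n+1}+K_{n+1}$ lies in the open set $O_{n+1}'$. A small enough ball $B_{n+1}\subset B_n$ about $f_{n+1}$ therefore satisfies (c).

Let $f$ be the common point of the balls $B_n$. Then $f+w\in\bigcap O_n'$ for every $w\in\bigcap K_n$, and $\pi(\bigcap K_n)\ge\frac12$. Q.E.D.

## 6. THE EXPONENT FOR ALMOST ALL DATA

We can now state our main result.

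**THEOREM 6.1.** *Let $T$ be a nonempty compact metric space, let $l$ be a continuous map of $T$ into the unit sphere of a real Hilbert space $X$, and let $\frac12<\theta\le1$. Let $B$ be fractional Brownian motion on $X$ of index $1/(2\theta)$. The following are equivalent:*

(1) *$T$ is a countable union of closed sets on each of which $t\mapsto B(l(t))$ has a continuous version.*

(2) *For almost all $a\in\mathcal S$ there are positive constants $c$ and $\epsilon_0$ such that $\|x_\epsilon-x_0\|\le c\epsilon^\theta$ for every $\epsilon$-perturbation of $l$ and $a$ with $\epsilon\le\epsilon_0$.*

(3) *The same holds when only $a$ is perturbed, and only by continuous functions.*

*When these conditions hold, for almost all $a\in\mathcal S$ the point $x_0$ is already the point of least norm for a finite subsystem of the inequalities.*

*Proof.* Under (1), Lemma 4.2 supplies a rough $Z$. By Theorem 4.10, its law shows that $\bigcap O_n$ is Haar null, which is (2). Clearly (2) implies (3), and (3) implies (1) by Proposition 5.6.

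For the last assertion, a multiplier with finite support $I$ shows that $x_0$ solves the subsystem indexed by $I$. The data having a multiplier in $M_n$ with at most $n$ support points form a relatively closed subset of $\mathcal S$, by weak* compactness and the continuity of $x(a)$. Hence the data with no finitely supported multiplier form a Borel set, and it is Haar null by Theorem 4.10. Q.E.D.

The criterion can often be checked by counting. For $A\subset T$, let $H(A,r)$ be the logarithm of the least number of balls of radius $r$ needed to cover $l(A)$.

**COROLLARY 6.2.** *Let $T$, $l$ and $\theta$ be as in Theorem 6.1.*

(1) *If $\int_0^1H(T,r)^{1/2}\,r^{1/(2\theta)-1}\,dr<\infty$, then almost all $a\in\mathcal S$ are $\theta$-stable.*

(2) *If $\limsup_{r\to0}r^{1/\theta}H(V,r)>0$ for every nonempty open $V\subset T$, then the data that are not $\theta$-stable do not form a Haar null set.*

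(3) *The Lipschitz estimate holds for almost all $a\in\mathcal S$ if $X$ is finite dimensional, or if $T\subset\mathbf R^k$ and $l$ is Hölder continuous, or if $T$ is countable.*

*Proof.* The entropy of a closed set $A$ at radius $\rho$, in the pseudometric $\|W(s)-W(t)\|_{L^2}$, is governed by $H(A,\rho^{2/\beta})$. By Dudley's theorem [12, Theorem 11.17], $A$ is a continuity set if $H(A,\rho^{2/\beta})^{1/2}$ is integrable at $\rho=0$. This gives (1).

By Sudakov's theorem [12, Corollary 3.19], a continuity set satisfies $\rho^2H(A,\rho^{2/\beta})\to0$. By Baire's theorem, some member of any countable closed cover of $T$ has interior. This gives (2).

In the first two cases of (3) we have $H(T,r)=O(\log(1/r))$, so (1) applies. In the third, single points are continuity sets. Q.E.D.

A countable compact family of normals can have arbitrarily fast entropy growth. So $H(T,r)$ alone does not decide the question in general.

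**EXAMPLE 6.3.** Let $T$ be the circle and let $b>0$. Put

$$v_n=c_b\,(1+|n|)^{-1}\big(\log(2+|n|)\big)^{-2b-1},\qquad n\in\mathbf Z,$$

with $c_b$ chosen so that $\sum v_n=1$. Let $X$ consist of the real functions on $T$ with $\|x\|^2=\sum|\hat x(n)|^2/v_n<\infty$. These functions are continuous, and $x(t)=\langle l(t),x\rangle$ for a continuous family of unit vectors $l(t)$. Our problem is then to minimize $\|x\|$ subject to $x\ge a$. Since $X$ contains the constants, $\mathcal S=\mathcal C(T)$.

We have $d(t,t+u)^2=2\sum v_n(1-\cos nu)$. Write $\Lambda=\log(1/|u|)$ for small $u\neq0$. The terms with $|n|\le1/|u|$ contribute $O(\Lambda^{-2b-1})$. So does the sum of $v_n\cos nu$ over $|n|>1/|u|$, by partial summation. The sum of the $v_n$ over $|n|>1/|u|$ is of exact order $\Lambda^{-2b}$.

Hence $d(t,t+u)\asymp\Lambda^{-b}$, and $H(V,r)\asymp r^{-1/b}$ for every arc $V$. By Corollary 6.2, for $\frac12<\theta\le1$,

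$$\text{almost all obstacles } a \text{ are } \theta\text{-stable}\iff\theta<b.$$

For $b>1$ the Lipschitz estimate holds for almost all obstacles. For $b=1$ every exponent below $1$ holds for almost all obstacles, but the exponent $1$ does not. For $b\le\frac12$ no exponent above $\frac12$ does.

Thus the exponents $\frac12$ and $1$ found in [5] are the ends of a continuous scale. For a continuous, compactly indexed and strictly feasible system, the position of almost all data on that scale is determined by the sample continuity of fractional Brownian motion on the normals.
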